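Claude

*Autonomous unpublished manuscript*

**Title:** On the Bounded Part of the Subdifferential of a Submodular Function

**Abstract:** A subdifferential of a submodular function on the ideals of a finite partially ordered set is the sum of a polytope and a cone. Extending the function to all subsets replaces the polytope by a face of a base polytope. We study how much this must increase the oscillation, that is, the maximum minus the minimum, of the function. On $\{0,1,2\}^n$ we construct a submodular function with values in $\{0,\dots,13\}$ whose extreme subgradients have bounded $\ell_1$-norm, while all its submodular extensions have oscillation at least $n/2-O(\sqrt n)$. We determine the worst-case growth factor, up to an absolute constant, for every forest order. For $\{0,\dots,k\}^n$ with $k\ge2$ it is $\Theta(n+k)$. On any class of orders of bounded dimension, the factor is bounded if and only if the number of twin classes is bounded.

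**Keywords:** Submodular functions, subdifferentials, base polytopes, distributive lattices, extensions, lower bounds.

**Abbreviated title:** Bounded part of a subdifferential.

## 1. Introduction

Fujishige [7] found the extreme points and rays of each subdifferential $\partial f(A)$ of a submodular function $f$ on a distributive lattice $\mathcal D\subseteq2^E$. They give a decomposition $\partial f(A)=Q_f(A)+C(A)$ into a polytope and a cone. When $\mathcal D=2^E$, the polytope $Q_f(A)$ has two useful properties. It is a face of a base polytope, so the greedy algorithm applies to it [5]. It is also small: its points have $\ell_1$-norm $O(M)$, where $M$ is the oscillation of $f$. The second property is due to Jegelka and Bilmes (see [1, Lemma 3.1]) and underlies fast approximate minimization. We ask whether, on other lattices, the decomposition can be improved so that its bounded summand has both properties.

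The first property is obtained by extending $f$ to $2^E$. Schrijver's extension [8, Section 6] has oscillation $O(|E|M)$, and Shanu [9] discusses the numerical difficulties caused by large extensions. For products of chains, Bach [2] and Axelrod, Liu and Sidford [1] work on the lattice directly. A long chain in the underlying order forces a large extension for a simple reason: $Q_f(A)$ itself can then be large. We know of no earlier lower bound beyond this. The closest result is that of Bérczi, Gehér, Imolay, Lovász and Schwarcz [3, Theorem 5.5], who showed that no constant factor suffices for writing a submodular set function as a sum of two monotone submodular functions.

We show that the two properties are incompatible already on $\{0,1,2\}^n$. In Section 3 we prove that $Q_f(A)$ is small whenever the principal ideals are small. In Section 4 we prove that a base polytope replacing it may have to be larger by a factor of order $n$, which is the largest order possible. In Section 5 we give a matching upper bound for all forest orders. Among orders of bounded dimension, we also characterize when the loss is bounded.

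## 2. Definitions and Preliminaries

Let $\mathcal P=(E,\preceq)$ be a nonempty finite partially ordered set and $\mathcal D$ the lattice of its ideals. We write ${\downarrow}X$ and ${\uparrow}X$ for the downward and upward closures of $X$, and $X+e$ for $X\cup\{e\}$. The *height* $h(\mathcal P)$ is the largest number of elements in a chain. The indicator of a statement is denoted by $[\cdot]$, and $z^+=\max(z,0)$. We identify $\{0,\dots,k\}^n$ with the lattice of ideals of $n$ disjoint $k$-element chains.

The function $f:\mathcal D\to\mathbb R$ is always submodular, with $f(\emptyset)=0$. Put
$$f(e\mid X)=f(X+e)-f(X),\qquad \operatorname{osc}f=\max f-\min f .$$
For any function $F$ and distinct $p,q\notin X$, define the *slack*
$$\sigma_F(X;p,q)=F(X+p)+F(X+q)-F(X)-F(X+p+q).\tag{2.1}$$
It is standard that a function on $\mathcal D$ is submodular if and only if its slack is nonnegative whenever the four sets are ideals. Equivalently, its marginal values are nonincreasing in $X$.

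For $x\in\mathbb R^E$ write $x(X)=\sum_{e\in X}x(e)$. For $A\in\mathcal D$ let
$$\partial f(A)=\{x\mid x(X)-x(A)\le f(X)-f(A)\ \ (X\in\mathcal D)\},$$
$$C(A)=\{x\mid x(X)\le x(A)\ \ (X\in\mathcal D)\},$$
and let $Q_f(A)$ be the convex hull of the extreme points of $\partial f(A)$. We call these points *extreme subgradients*.

**Lemma 2.1** ([7, Theorem 3.1 and (3.7)]): We have $\partial f(A)=Q_f(A)+C(A)$. The extreme points of $\partial f(A)$ are the vectors $x(e)=f(e\mid T_e)$, where $T_e$ is the set of predecessors of $e$ in a linear extension of $\mathcal P$ having $A$ as an initial segment.

For a submodular $g:2^E\to\mathbb R$ with $g(\emptyset)=0$, define $Q_g(A)$ in the same way, with respect to the lattice $2^E$. By [5], $Q_g(\emptyset)$ is the base polytope
$$B(g)=\{x\mid x(X)\le g(X)\ (X\subseteq E),\ x(E)=g(E)\},$$
each $Q_g(A)$ is a face of it, and $g(X)=\max\{x(X)\mid x\in B(g)\}$. We call such a $g$ an *extension* of $f$ if it agrees with $f$ on $\mathcal D$.

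**Lemma 2.2:** For such a function $g$ the following are equivalent.

(i) $g$ is an extension of $f$.

(ii) $\partial f(A)=Q_g(A)+C(A)$ for all $A\in\mathcal D$.

(iii) $\partial f(\emptyset)=B(g)+C(\emptyset)$.

Moreover,
$$\operatorname{osc}g\le\max_{x\in B(g)}\|x\|_1\le2\operatorname{osc}g.\tag{2.2}$$

(Proof) Under (i), Lemma 2.1 gives $Q_f(A)\subseteq Q_g(A)\subseteq\partial f(A)$. Adding $C(A)$ gives (ii), and (ii) contains (iii). For $X\in\mathcal D$, the maxima of $x(X)$ over $\partial f(\emptyset)$, $B(g)$ and $C(\emptyset)$ are $f(X)$, $g(X)$ and $0$. So (iii) implies (i).

Since $\|x\|_1=2\max_Xx(X)-x(E)$, the middle term of (2.2) equals $2\max g-g(E)$. This is at most $2\operatorname{osc}g$ because $g(\emptyset)=0$. It is at least $\operatorname{osc}g$ because $g(X)\ge g(E)-g(E-X)\ge g(E)-\max g$. Q.E.D.

Up to a factor of two, the worst-case size of the best base polytope is therefore measured by
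$$\Lambda(\mathcal P)=\sup_{f\ne0}\ \inf\Big\{\frac{\operatorname{osc}g}{\operatorname{osc}f}\ \Big|\ g\text{ is an extension of }f\Big\}\ \ge1.\tag{2.3}$$

## 3. The Size of Extreme Subgradients

For products of chains, an estimate of the following type is used in [1, Section 5]. We prove one for arbitrary orders by means of a random ideal. Evaluating a submodular function on a random subset is a familiar device (see, e.g., [6]).

**Theorem 3.1:** Suppose $|{\downarrow}e|\le d$ for all $e\in E$. Then every $x\in Q_f(A)$, $A\in\mathcal D$, satisfies
$$\|x\|_1\le6(d+1)\operatorname{osc}f.$$

(Proof) Put $M=\operatorname{osc}f$. We may assume that $x(e)=f(e\mid T_e)$ as in Lemma 2.1. Let $S=\{e\mid x(e)>0\}$.

Mark each element independently with probability $q=1/(d+1)$. Let $R$ be the ideal of those $e$ for which no element of ${\downarrow}e$ is marked. Call $e$ *available* if no element of ${\downarrow}e-e$ is marked. Put $m_e=f(e\mid R\cap T_e)$ if $e$ is available, and $m_e=0$ otherwise. The variable $m_e$ depends only on the marks in $T_e$, so it is independent of the mark of $e$.

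The value $f(R)$ is the sum of $m_e$ over the unmarked elements. Hence
$$(1-q)\sum_{e\in E}\mathbb E\,m_e\le M.\tag{3.1}$$
Let $W$ be the set of marked available elements outside $S$. Each of them can be added to $R$, and so
$$-M\le f(R\cup W)-f(R)\le\sum_{e\in W}f(e\mid R)\le\sum_{e\in W}m_e .$$
Taking expectations gives
$$q\sum_{e\notin S}\mathbb E\,m_e\ge-M.\tag{3.2}$$
By (3.1) and (3.2), $\sum_{e\in S}\mathbb E\,m_e\le M/(q(1-q))$.

An element $e\in S$ is available with probability at least $(1-q)^{d-1}$, and then $m_e\ge x(e)$. Therefore
$$x(S)\le\frac{M}{q(1-q)^d}=(d+1)\Big(1+\frac1d\Big)^dM\le2.75\,(d+1)M .$$
Finally, $\|x\|_1=2x(S)-f(E)\le6(d+1)M$. Q.E.D.

The dependence on $d$ has the right order, by the following observation.

**Lemma 3.2:** For every $\mathcal P$, some $f$ with $\operatorname{osc}f=1$ has an extreme subgradient of $\ell_1$-norm $h(\mathcal P)$. Consequently $\Lambda(\mathcal P)\ge h(\mathcal P)/2$.

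(Proof) Let $\nu$ take the values $1,-1,1,\dots$ along a longest chain and vanish elsewhere. The function $f(X)=\nu(X)$ takes the values $0$ and $1$ on $\mathcal D$, and $\nu$ is its extreme subgradient. Every extension $g$ has $\nu\in B(g)$, so (2.2) applies. Q.E.D.

## 4. A Function All of Whose Extensions Are Large

A *triangular matching* in $\mathcal P$ is a sequence of pairs $(a_i,b_i)$ such that $b_i$ covers $a_i$ and
$$a_i\not\prec b_j\qquad(j<i).\tag{4.1}$$
By (4.1) the $a_i$ are distinct, and so are the $b_i$. The matching is *flat* if the $a_i$ form an antichain and the $b_i$ form an antichain. In a flat matching $b_j\preceq a_i$ never holds, since it would give $b_j\prec b_i$.

Let $\tau(\mathcal P)$ be the largest size of a triangular matching and $\mu(\mathcal P)$ the largest size of a flat one. For the lattice $\{0,1,2\}^n$ both numbers equal $n$.

**Theorem 4.1:** Suppose $\mu(\mathcal P)\ge m+n$, where $1\le n\le\binom m2$. Then there is a submodular $f:\mathcal D\to\{0,1,\dots,13\}$ with $f(\emptyset)=0$ and the following property. If $g:2^E\to\mathbb R$ is submodular and $|g-f|\le\varepsilon$ on $\mathcal D$, then
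$$\operatorname{osc}g\ge\Big(\frac12-6\varepsilon\Big)n .$$

We shall obtain $f$ by restricting a function $F$ on $2^E$ whose negative slacks are all hidden at sets containing some $b_i$ but not $a_i$. An extension must repair these defects, and the $i$-th repair raises a marginal value of $b_i$. The construction makes the $n$ increases add up along a single chain.

Take a flat triangular matching of size $m+n$. Let $V$ consist of the upper elements of its first $m$ pairs. Renumber the remaining pairs, in order, as $(a_1,b_1),\dots,(a_n,b_n)$, and put
$$L=\{a_1,\dots,a_n\},\qquad H=\{b_1,\dots,b_n\}.$$
Choose distinct two-element subsets $\pi_1,\dots,\pi_n$ of $V$. For $X\subseteq E$ write
$$\alpha=|L-X|,\qquad\beta=|H\cap X|,\qquad\gamma=|V\cap X|,$$
and define $F=F_0+\varphi+\psi$, where
$$F_0(X)=6-(2-\beta)^+(3-\gamma)^++\min(\alpha,2)\min(\gamma,3)+\min(\gamma,1),\tag{4.2}$$
$$\varphi(X)=[\,L-X=\{a_i\}\text{ and }V\cap X=\pi_i\text{ for some }i\,],\tag{4.3}$$
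$$\psi(X)=[\,H\cap X=\{b_i\}\text{ and }V\cap X=\pi_i\text{ for some }i\,].\tag{4.4}$$
No term of $F$ depends on both $X\cap L$ and $X\cap H$. Hence, for $a\in L-X$ and $Y\subseteq H-X$,
$$F(X+a)+F(X\cup Y)=F(X)+F((X+a)\cup Y).\tag{4.5}$$

**Lemma 4.2:** We have $F(\emptyset)=0$ and $0\le F\le13$. The slack $\sigma_F(X;p,q)$ equals $-1$ if
$$\{p,q\}=\pi_i\quad\text{and}\quad X\cap(L\cup H\cup V)=L-a_i+b_i\quad\text{for some }i,\tag{4.6}$$
and it is nonnegative otherwise.

(Proof) Clearly $F(\emptyset)=0$ and $F\ge0$. If $\gamma\ge3$, then $F=F_0\le13$. If $\gamma\le2$, then $F_0\le11$, so again $F\le13$.

The slack vanishes unless $p,q\in L\cup H\cup V$. Direct computation from (4.2) gives the following table, where $\alpha,\beta,\gamma$ are evaluated at $X$.

| Location of $p,q$ | $\sigma_{F_0}(X;p,q)$ |
|---|---|
| $L,H$ | $0$ |
| $L,L$ | $[\alpha=3]\min(\gamma,3)$ |
| $L,V$ | $[\alpha\le2][\gamma\le2]$ |
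| $H,H$ | $[\beta=1]\,(3-\gamma)^+$ |
| $H,V$ | $[\beta\le1][\gamma\le2]$ |
| $V,V$ | $[\gamma=0]+[\gamma=2]\big(\min(\alpha,2)+(2-\beta)^+\big)$ |

The slack of $\varphi$ vanishes unless $p,q\in L\cup V$. In that case it is at least $-\varphi(X)-\varphi(X+p+q)$. Since $\varphi=1$ requires $(\alpha,\gamma)=(1,2)$, this slack is at least $-1$, and it can be negative only in the following cases:

- $L,L$ with $(\alpha,\gamma)=(3,2)$;
- $L,V$ with $(\alpha,\gamma)=(1,2)$ or $(2,1)$;
- $V,V$ with $(\alpha,\gamma)=(1,2)$ or $(1,0)$.

Likewise the slack of $\psi$ is at least $-1$, and it can be negative only in these cases:

- $H,H$ with $(\beta,\gamma)=(1,2)$;
- $H,V$ with $(\beta,\gamma)=(1,2)$ or $(0,1)$;
- $V,V$ with $(\beta,\gamma)=(1,2)$ or $(1,0)$.

In each listed case other than $V,V$, only one of $\varphi,\psi$ contributes, and the table entry is at least $1$. In the case $V,V$ with $\gamma=2$, the term $\min(\alpha,2)$ compensates for $\varphi$ and the term $(2-\beta)^+$ compensates for $\psi$.

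There remains the case $V,V$ with $\gamma=0$. Here
$$\sigma_F(X;p,q)=1-\varphi(X+p+q)-\psi(X+p+q).$$
Since the $\pi_i$ are distinct, this is negative exactly under (4.6), and then it is $-1$. Q.E.D.

(Proof of Theorem 4.1) Let $f$ be the restriction of $F$ to $\mathcal D$. No ideal $X$ satisfies (4.6), so $f$ is submodular. Let $g$ be as in the theorem and put $\delta=g-F$, so that $|\delta|\le\varepsilon$ on $\mathcal D$. Write $H_i=\{b_1,\dots,b_{i-1}\}$. It suffices to prove
$$g(b_i\mid H_i)\ge\tfrac12-6\varepsilon\qquad(i=1,\dots,n),\tag{4.7}$$
since the left sides add up to $g(H)-g(\emptyset)$.

Fix $i$, and put
$$T={\downarrow}(L\cup V\cup H_i\cup\{b_i\}),\qquad K=V\cup H_i\cup\{a_i,b_i\},\qquad U=T-K .$$
By flatness, $T\cap H=H_i+b_i$, and every element of $K-a_i$ is maximal in $T$. The only element of $T$ strictly above $a_i$ is $b_i$. Indeed, $L$ is an antichain, $a_i$ lies below no element of $V\cup H_i$ by (4.1), and $b_i$ covers $a_i$. Consequently $U\cap(L\cup H\cup V)=L-a_i$, and for $S\subseteq K$,
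$$U\cup S\in\mathcal D\quad\text{unless }b_i\in S\text{ and }a_i\notin S.\tag{4.8}$$
Put $Z=U+b_i$. We use the submodularity of $g$ four times.

First, let $S\subseteq\pi_i$. By (4.5), $\sigma_F(U\cup S;a_i,b_i)=0$, so the corresponding slack of $\delta$ is nonnegative. By (4.8), the three sets other than $Z\cup S$ in this slack are ideals. Thus
$$\delta(Z\cup S)\ge-3\varepsilon.\tag{4.9}$$

Second, let $\pi_i=\{v,w\}$. Lemma 4.2 gives $\sigma_F(Z;v,w)=-1$, and hence
$$\delta(Z+v)+\delta(Z+w)\ge1+\delta(Z)+\delta(Z+v+w)\ge1-6\varepsilon .$$
We may therefore assume that
$$\delta(Z+v)\ge\tfrac12-3\varepsilon.\tag{4.10}$$

Third, put $Y=(U+v)\cup H_i$, which is an ideal. The sets $Z+v+a_i$ and $Y+b_i$ have intersection $Z+v$ and union $Y+a_i+b_i$. By (4.5), $F$ is modular on this pair, so
$$\delta(Z+v+a_i)+\delta(Y+b_i)\ge\delta(Z+v)+\delta(Y+a_i+b_i).$$
The two sets containing $a_i$ are ideals. Hence (4.10) gives $\delta(Y+b_i)\ge\frac12-5\varepsilon$.

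Fourth, $F(b_i\mid Y)\ge0$, because $\varphi$ and $\psi$ vanish when $\gamma=1$ and $F_0$ is nondecreasing in $\beta$. Since $H_i\subseteq Y$,
$$g(b_i\mid H_i)\ge g(b_i\mid Y)\ge\delta(Y+b_i)-\delta(Y)\ge\tfrac12-6\varepsilon .$$
This is (4.7). Q.E.D.

**Corollary 4.3:** For $n\ge4$ there is a submodular $f:\{0,1,2\}^n\to\{0,\dots,13\}$ with the following properties. Every point of every $Q_f(A)$ has $\ell_1$-norm at most $234$. Every base polytope $B$ with $\partial f(\emptyset)=B+C(\emptyset)$ has a point of $\ell_1$-norm at least $(n-\lceil\sqrt{2n}\,\rceil)/2$.

(Proof) For $m=\lceil\sqrt{2n}\,\rceil$ we have $1\le n-m\le\binom m2$. Apply Theorem 4.1 with $n-m$ in place of $n$, then Lemma 2.2, and Theorem 3.1 with $d=2$. Q.E.D.

**Corollary 4.4:** For every $\mathcal P$,
$$\Lambda(\mathcal P)\ge\frac{\mu(\mathcal P)}{40}\qquad\text{and}\qquad\Lambda(\mathcal P)\ge\frac{\tau(\mathcal P)^{1/3}}6 .$$

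(Proof) The first bound is trivial for $\mu\le40$. For $\mu>40$ we have $m=\lceil\sqrt{2\mu}\,\rceil\le\mu/4$, and Theorem 4.1 gives $\Lambda\ge(\mu-m)/26\ge\mu/40$.

For the second bound, partition $E$ into $h$ antichains. Group the pairs of a triangular matching according to the antichains containing their lower and upper elements. Each group is a flat triangular matching. With Lemma 3.2 this gives $\tau\le\mu h^2\le160\Lambda^3$. Q.E.D.

## 5. Small Extensions

Call $\mathcal P$ a *forest order* if each element covers at most one element. Let $N$ be the set of nonmaximal elements of $\mathcal P$, and let $\ell(\mathcal P)$ be the number of maximal elements of $N$. The extension used in the next proof is Schrijver's [8]. What we add is the estimate (5.4), which shows that it is optimal in the worst case, up to a constant factor, on every forest order.

**Theorem 5.1:** For every forest order $\mathcal P$,
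$$\frac{h(\mathcal P)+\ell(\mathcal P)}{42}\le\Lambda(\mathcal P)\le h(\mathcal P)+\ell(\mathcal P).$$
In particular, $(n+k)/42\le\Lambda\le n+k$ for the lattice $\{0,\dots,k\}^n$ with $k\ge2$.

(Proof) In a forest order, incomparable elements have disjoint upward closures. So the maximal elements of $N$, each paired with an element covering it, form a flat triangular matching. Corollary 4.4 and Lemma 3.2 give $\ell+h\le40\Lambda+2\Lambda$.

For the upper bound let $M=\operatorname{osc}f$. For $e\in N$ put
$$I_e=E-{\uparrow}e,\qquad u(e)=f(e\mid I_e),\qquad c(e)=(-u(e))^+,$$
and let $c=0$ outside $N$. Define
$$g(X)=f({\downarrow}X)+c({\downarrow}X)-c(X).\tag{5.1}$$
The function $f+c$ does not decrease when an ideal is enlarged by an element of $N$. Also ${\downarrow}X\cap{\downarrow}Y$ contains ${\downarrow}(X\cap Y)$ and differs from it only by elements of $N$. Since ${\downarrow}(X\cup Y)={\downarrow}X\cup{\downarrow}Y$, it follows that $g$ is submodular. It extends $f$, and $\operatorname{osc}g\le M+c(N)$.

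It remains to bound $c(N)$. For each $e\in N$ that is not maximal in $N$, choose $e^*\in N$ covering $e$, and put $J_e=I_{e^*}$. For $e$ maximal in $N$ put $J_e=E$. Let $w(e)=f(J_e)-f(I_e+e)$.

The map $e\mapsto e^*$ is injective, so it divides $N$ into $\ell$ chains. Along each of them the terms $u(e)+w(e)=f(J_e)-f(I_e)$ telescope. Hence
$$\sum_{e\in N}(u(e)+w(e))\ge-\ell M.\tag{5.2}$$

Next let $N_j=\{e\in N\mid|{\downarrow}e|=j\}$ for $1\le j\le h-1$. The sets ${\uparrow}e$ $(e\in N_j)$ are disjoint. Start from the ideal
$$(E-{\uparrow}N_j)\cup\{e\in N_j\mid u(e)\le0\}$$
and add the other elements $e$ of $N_j$ one at a time. Just before $e$ is added, the current ideal lies in $I_e$, so $f$ changes by at least $u(e)$.

Then add the sets $W_e=J_e-(I_e+e)$, $e\in N_j$, one at a time. Each step produces an ideal, because an element below a member of $W_e$ lies in ${\downarrow}e$ or in $W_e$. Just before $W_e$ is added, the current ideal lies in $I_e+e$, so $f$ changes by at least $w(e)$.

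The total change over both stages is at most $M$. Thus
$$\sum_{e\in N_j}(u(e)^++w(e))\le M.\tag{5.3}$$
Summing (5.3) over $j$ and subtracting (5.2), we obtain
$$c(N)=\sum_{e\in N}(u(e)^+-u(e))\le(h-1+\ell)M.\tag{5.4}$$
Q.E.D.

For dense orders a nonlinear penalty can do much better than the linear one in (5.1). We need the following lemma.

**Lemma 5.2:** Let $K$ be finite and let $p:2^K\to\mathbb R$ be submodular with $\operatorname{osc}p\le M$. There is a nondecreasing submodular $r:2^K\to\mathbb R$ with $r(\emptyset)=0$, $r(K)\le4M$, and $r(e\mid S)\ge p(e\mid S)$ whenever $e\notin S$.

(Proof) Let $R$ be a uniformly random subset of $K$. Put
$$m(e)=\big(-\mathbb E\,p(e\mid R-e)\big)^+,\qquad r(S)=2\,\mathbb E\big(p(S\cap R)-p(\emptyset)\big)+m(S).$$
Then $r(e\mid S)=\mathbb E\,p(e\mid S\cap R)+m(e)$. This is nonincreasing in $S$, it is at least $p(e\mid S)$, and it is at least $\mathbb E\,p(e\mid R-e)+m(e)\ge0$.

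Let $K'=\{e\mid m(e)>0\}$. Taking expectations in
$$-M\le p(R\cup K')-p(R)\le\sum_{e\in K'-R}p(e\mid R-e)$$
gives $m(K)\le2M$. Hence $r(K)\le4M$. Q.E.D.

Two elements of $\mathcal P$ are *twins* if they have the same strict predecessors and the same strict successors. The twin classes are antichains, and they inherit a partial order from $\mathcal P$. Let $t(\mathcal P)$ be their number.

**Theorem 5.3:** For every $\mathcal P$, we have $\Lambda(\mathcal P)\le4t(\mathcal P)-3$.

(Proof) Let $M=\operatorname{osc}f$. For each nonmaximal class $K$, let $T_K$ be the ideal of the elements not strictly above $K$. Apply Lemma 5.2 to $p(S)=f(T_K-S)$, $S\subseteq K$, and call the resulting function $r_K$.

If $e\in K-I$ and both $I$ and $I+e$ are ideals, then $I\subseteq T_K-(K-I)$. Therefore
$$f(e\mid I)\ge-p(e\mid K-I-e)\ge-r_K(e\mid K-I-e).\tag{5.5}$$
Say that $X$ *forces* $K$ if some element of $X$ is strictly above $K$. Then ${\downarrow}X$ is the union of $X$ and the classes it forces. Define
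$$g(X)=f({\downarrow}X)+\sum_{K\text{ forced by }X}r_K(K-X).\tag{5.6}$$
This function agrees with $f$ on $\mathcal D$, and $\operatorname{osc}g\le M+4(t-1)M$. Let $X\subseteq Y$ and $e\notin Y$, and let $K$ be the class of $e$. We must show that $g(e\mid X)\ge g(e\mid Y)$.

If $X$ forces $K$, then
$$g(e\mid X)=-r_K(e\mid K-X-e).\tag{5.7}$$
The same formula holds for $Y$, and the claim follows from the submodularity of $r_K$.

Suppose that $X$ does not force $K$. List the classes strictly below $K$ as $K_1,\dots,K_s$, lower classes first. Define ideals $X_0={\downarrow}X$ and $X_j=X_{j-1}\cup K_j$, and define $Y_j$ similarly. Then
$$g(e\mid X)=f(e\mid X_s)+\sum_{j=1}^sD_j(X),\tag{5.8}$$
where $D_j(X)=0$ if $X$ forces $K_j$, and otherwise
$$D_j(X)=f(X_j)-f(X_{j-1})+r_{K_j}(K_j-X).$$

We claim that $D_j(X)\ge D_j(Y)\ge0$. Suppose $X$ does not force $K_j$, so that $X_{j-1}\cap K_j=X\cap K_j$. For $X\cap K_j\subseteq S\subseteq K_j$, repeated use of (5.5) gives
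$$f(X_{j-1}\cup S)-f(X_{j-1})\ge r_{K_j}(K_j-S)-r_{K_j}(K_j-X).\tag{5.9}$$
The choice $S=K_j$ shows that the function $D_j$ is nonnegative. This proves the claim when $Y$ forces $K_j$. Otherwise take $S=Y\cap K_j$. The ideals $X_j$ and $Y_{j-1}$ have intersection $X_{j-1}\cup S$ and union $Y_j$, so
$$f(X_j)-f(X_{j-1}\cup S)\ge f(Y_j)-f(Y_{j-1}).$$
Adding (5.9) proves the claim.

If $Y$ does not force $K$, we compare (5.8) for $X$ and $Y$ term by term. If $Y$ forces $K$, then (5.8), (5.5) and (5.7) give
$$g(e\mid X)\ge f(e\mid X_s)\ge-r_K(e\mid K-X-e)\ge-r_K(e\mid K-Y-e)=g(e\mid Y).$$
Q.E.D.

The *standard example* $\mathcal S_s$ has elements $a_1,\dots,a_s,b_1,\dots,b_s$, and its only strict relations are $a_i\prec b_j$ for $i\ne j$. For $s\ge3$ it has dimension $s$, so it is not an induced suborder of any order of smaller dimension.

**Theorem 5.4:** Fix $s\ge3$. Let $\mathcal K$ be a class of finite orders having no induced $\mathcal S_s$, for instance a class of orders of dimension less than $s$. If one of $\Lambda$, $\tau$, $t$ is bounded on $\mathcal K$, then all three are.

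(Proof) By Theorem 5.3 and Corollary 4.4, it suffices to show that $\tau$ is unbounded if $t$ is. We use a known Ramsey argument for zero-one matrices (cf. [4]).

The twin class of an element is determined by its row and its column in the matrix with entries $[a\prec b]$. A zero-one matrix with $k$ distinct columns has at most $2^k$ distinct rows. So the number of distinct columns is unbounded on $\mathcal K$.

Given $2^k$ distinct columns, choose a row $a_1$ that is not constant on them. Keep the columns having a majority value in that row, let $b_1$ be one of the other columns, and repeat with the columns kept. We obtain $k$ pairs such that
$$[a_i\prec b_j]\ne[a_i\prec b_i]\qquad(j>i).$$
By Ramsey's theorem, there are arbitrarily long such sequences in which the diagonal entries are all equal and the entries with $j<i$ are all equal. There are three cases.

(a) The diagonal entries are $1$. Then the reversed sequence consists of pairs $a_i\prec b_i$ satisfying (4.1).

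(b) We have $a_i\prec b_j$ exactly when $i<j$. Then the same is true of the sequence of pairs $(a_i,b_{i+1})$.

(c) We have $a_i\prec b_j$ exactly when $i\ne j$. For $i\ne j$, either of $a_i\preceq a_j$ and $b_j\preceq b_i$ would give $a_i\prec b_i$. For any $i,j$, the relation $b_j\preceq a_i$ would give $a_l\prec b_l$ for $l\notin\{i,j\}$. So a sequence of length at least $s$ yields an induced $\mathcal S_s$, which is excluded.

In cases (a) and (b), replace the upper element of each pair by an element at or below it that covers the lower element. This preserves (4.1), and so we obtain arbitrarily large triangular matchings. Q.E.D.

**Remark 5.1:** The exclusion of standard examples cannot be dropped, because $t(\mathcal S_n)=2n$ and $\Lambda(\mathcal S_n)\le6$ for $n\ge3$. To see the second bound, use the notation $L,H,\alpha,\beta$ of Section 4, put $M=\operatorname{osc}f$, and consider the submodular function
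$$f(X\cap L)+f(X\cup L)-f(L)+2M\min(\alpha,\beta,2).$$
Its oscillation is at most $6M$. It agrees with $f$ on all ideals except the sets $Z_i=L-a_i+b_i$, where it exceeds $f$ by an amount in $[0,2M]$. Every slack (2.1) in which $Z_i$ occurs with a plus sign receives $2M$ from the last term, and no slack involves two of the $Z_i$. Lowering the values at the $Z_i$ to those of $f$ therefore gives an extension. We have not determined the order of $\Lambda(\mathcal P)$ for arbitrary $\mathcal P$.

**Remark 5.2:** Theorem 4.1 cannot be avoided by another lattice encoding or by auxiliary variables. Suppose that $\iota:\mathcal D\to2^{E'}$ preserves unions and intersections, that $G$ is submodular on the subsets of a finite disjoint union $E'\cup W$, and that
$$f(X)=\min_{Z\subseteq W}G(\iota(X)\cup Z)\qquad(X\in\mathcal D).$$
Each coordinate of $\iota$ is either constant or of the form $[e\in X]$. Hence $\iota$ extends to a lattice homomorphism on $2^E$, and the displayed formula then defines an extension of $f$ with oscillation at most $\operatorname{osc}G$.

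**Remark 5.3:** Some running times for minimizing set functions depend polynomially on the range of the function, as in [1]. By Corollary 4.3 and Remark 5.2, transferring such a bound to $\{0,1,2\}^n$ by any of these encodings multiplies the range by $\Omega(n)$ in the worst case. This is a lower bound for the reduction, not for the minimization problem itself.
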